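# The Exact Cost of Certifying the Best Arm in Stochastic Rising Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stochastic Rising Bandit (SRB), the expected reward of an arm is a concave non-decreasing function of its number of pulls, and the best arm is the one with the largest value after $T$ pulls. The guarantees of the optimistic algorithm of Mussi et al. (2024) involve unusual complexity indices and are polynomially far from their lower bounds. We show that these indices cannot be improved by any algorithm that must certify its answer. We determine the number of pulls a certificate requires on every instance, with the sharp leading constant. We give one algorithm that is within a factor $2+o(1)$ of this number on all instances, and we prove that the factor 2 is optimal. In stationary bandits the optimal factor is 1. For fixed curves with a strictly best limit and increments $O(n^{-3/2})$, the factor 2 disappears, and confidence $1-\delta$ costs $(1+o(1))\sum_i(24\sigma^2T^2\log(1/\delta)/\Delta_i^2)^{1/3}$ pulls. We also obtain the optimal simple regret of certifying algorithms, which is polynomially smaller than the bound of Mussi et al.

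## 1 Introduction

Mussi et al. (2024) studied Best Arm Identification (BAI) in SRBs with $K$ arms and budget $T$. Suppose that the increments are at most $cn^{-\beta}$ and that all gaps equal $\Delta$. Their optimistic algorithm, R-UCBE, asks for a budget of order $K^{\beta/(\beta-1)}\Delta^{-1/(\beta-1)}$ when $\beta<3/2$. When $\beta\ge3/2$, its error exponent is of order $T\Delta^2/K^3$. Their lower bounds have $K$ in place of both $K^{\beta/(\beta-1)}$ and $K^3$, and they attribute the weak exponent to the slow concentration of the optimistic estimator.

We show that no better estimator exists for this purpose. Both losses are forced on any algorithm that establishes, from concavity and monotonicity alone, that its answer is correct.

**Motivating Example.** A team trains several models and wants to abandon all but one. A model that lags now may still be the best at the end of training. The team wants to know how long it must train each model before it can exclude this possibility, without assuming a formula for the learning curves.

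**Original Contributions.**

- We describe the closest concave curve that would change an arm's final value, and show that a bounded number of block averages retains almost all the evidence against it (Section 3).
- We give an algorithm, R-TT, that competes with every allocation of pulls that would certify the best arm (Section 4).
- We prove three lower bounds (Section 5). The first holds on each instance. The second shows that the indices of R-UCBE are necessary. The third shows that the factor 2 lost by R-TT is unavoidable. Sharp constants for the stopping time and the simple regret follow.

Appendix A contains all proofs.

## 2 Problem Formulation

**Stochastic Rising Bandits.** Let $K\ge2$, $T\ge4$ and $[n]=\{1,\dots,n\}$. The $n$-th pull of arm $i$ returns $X_i(n)=\mu_i(n)+\eta_i(n)$. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known. Write $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$. The following assumption holds throughout.

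**Assumption 1.** Each $\mu_i$ belongs to the set $\mathcal C$ of non-decreasing concave functions $[T]\to\mathbb R$.

When we bound the number of pulls, we assume that the maximizer of $\mu_i(T)$ is unique and label it 1. Set
$$\Delta_i=\mu_1(T)-\mu_i(T),\qquad \Delta_{\min}=\min_{i\ge2}\Delta_i,\qquad H_\alpha=\sum_{i\ge2}\Delta_i^{-\alpha}.$$
Mussi et al. write $H_{1,\alpha}(T)$ for $H_\alpha$. They also restrict the means to $[0,1]$, which we address in Remark 5.5.

**Learning Problem.** An algorithm, possibly randomized, makes at most $T$ pulls. It either stops after $\tau\le T$ pulls and names an arm $\hat I$, or abstains, in which case $\tau=\infty$. It is **$\delta$-sound** if, on every SRB, the probability that it stops and names a suboptimal arm is at most $\delta$. We write $\ell=\log(1/\delta)$, and $N_i$ for the number of pulls of arm $i$.

After stopping, the remaining rounds may be used for training. The simple regret is $r_T=\mu_1(T)-\mathbb E[\mu_{\hat I}(N_{\hat I})]$, with pulls counted at round $T$. For this definition, an abstaining algorithm names an arbitrary arm.

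Our bounds have an accuracy parameter $\varepsilon$. With $C_0$ a large universal constant, we require
$$0<\varepsilon\le1/25,\qquad \ell\ge C_0\,\varepsilon^{-4}\log(K\log T).\tag{1}$$

**Certificates.** Let $\|v\|_n^2=\sum_{l\le n}v(l)^2$. For $\mu\in\mathcal C$, define
$$d^+_\mu(n,\theta)=\min_{f\in\mathcal C,\ f(T)\ge\theta}\|f-\mu\|_n,\qquad d^-_\mu(n,\theta)=\min_{f\in\mathcal C,\ f(T)\le\theta}\|f-\mu\|_n .$$
The minima exist because the constraint sets are polyhedra. The second is attained by $\min(\mu,\theta)$, so it equals $\|(\mu-\theta)_+\|_n$. Both are non-decreasing in $n$. In $\theta$, $d^+$ is non-decreasing and $d^-$ is non-increasing. We abbreviate $d^\pm_{\mu_i}$ to $d_i^\pm$.

An allocation $(n_i)\in\{0,\dots,T\}^K$ is an **$\ell$-certificate** if
$$d_1^-(n_1,\theta)^2+d_i^+(n_i,\theta)^2\ge2\sigma^2\ell\qquad\text{for all } i\ge2,\ \theta\in\mathbb R.\tag{2}$$
Its size is $\sum_in_i$. Let $t^*$ be the smallest size of an $\ell$-certificate, with $t^*=\infty$ if there is none.

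**Polynomial Increments.** Our explicit rates use the following assumption of Mussi et al. The algorithm uses neither $c$ nor $\beta$.

**Assumption 2.** There are $c>0$ and $\beta>1$ such that $\gamma_i(n)\le cn^{-\beta}$ for all $i$ and $n$.

The two relevant scales are
$$t_{\rm bias}=(cT)^{1/\beta}H_{1/\beta},\qquad t_{\rm noise}=(24\sigma^2T^2\ell)^{1/3}H_{2/3}.$$

## 3 Estimators

**Closest Alternatives.** Let $\mu\in\mathcal C$ have increments $\gamma$. Let $h$ be a non-decreasing affine function, and suppose there is a first index $a$ with $\mu(a)\ge h(a)$. The **splice** of $\mu$ with $h$ equals $\mu$ before $a$ and $h$ from $a$ on.

**Lemma 3.1.** Every splice belongs to $\mathcal C$. For every $f\in\mathcal C$ and $n\in[T]$, there is a splice with $a\le\min(n,T-1)$ and $h(T)=f(T)$ such that $h(l)$ lies between $\mu(l)$ and $f(l)$ for all $a\le l\le n$.

If $\theta>\mu(T)$, replacing $f$ by $\min(f,\theta)$ brings it no farther from $\mu$. Hence $d^+_\mu(n,\theta)$ is attained by a splice with $h(T)=\theta$, and only the slope of $h$ remains to be optimized. This gives the next two lemmas.

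**Lemma 3.2.** Both $d^+_\mu(n,\theta)^2/n$ and $d^-_\mu(n,\theta)^2/n$ are non-decreasing in $n\in[T]$.

**Lemma 3.3.** Let $\Delta=\theta-\mu(T)>0$ and $n\in[T]$.

(a) If $n\ge2$ and $\mu(n)+(T-n)\gamma(n-1)\ge\theta$, then $d^+_\mu(n,\theta)=0$.

(b) We always have $d^+_\mu(n,\theta)^2\le\dfrac{\Delta^2n^3}{3(2T-n-1)^2}$.

(c) If $k<n$, $\xi\in[0,1)$ and $\gamma(k)\le\gamma(T-1)+\xi\Delta/T$, then $d^+_\mu(n,\theta)^2\ge\dfrac{(1-\xi)^2\Delta^2(n-k)^3}{12T^2}$.

**Block Averages.** A confidence ball around $N$ raw observations would have a radius of order $\sigma\sqrt N$, so we first compress the data. Let $q=4\lceil56/\varepsilon\rceil$ and $J=q^2$. If $N<2J$, put $b=1$. Otherwise, let $b$ be the power of two with $J\le N/b<2J$. Cut $[N]$ into consecutive blocks of length $b$, discard the incomplete block, and define the seminorm
$$|v|_N^2=b\sum_{\text{blocks}}(\text{mean of }v\text{ on the block})^2 .$$
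There are fewer than $2J$ blocks. The difference of two concave functions can be large while all its block means vanish. The next lemma shows that such differences matter little for the value at $T$.

**Lemma 3.4.** For all $\mu,f\in\mathcal C$, $N\le T$ and $n\le(1-\varepsilon)N$,
$$d^\pm_\mu(n,f(T))^2\le(1+\varepsilon)\,|\mu-f|_N^2 .$$

Put $R_0=\sigma\sqrt{2\ell}$, $R=(1+\varepsilon)R_0$ and $r=2\varepsilon R_0$. Let $\mathcal E(u)$ be the event that $|\eta_1|_N^2+|\eta_i|_{N'}^2\le u^2$ for all $i\ge2$ and $N,N'\le T$.

**Lemma 3.5.** Under (1), $\mathbb P(\mathcal E(R))\ge1-\delta$ and $\mathbb P(\mathcal E(r))\ge1-\delta^{\varepsilon^2}$.

**Pessimistic and Optimistic Estimators.** Let $L_i$ and $U_i$ be the endpoints of the interval
$$\{f(T): f\in\mathcal C,\ |X_i-f|_{N_i}\le r\}.$$
This interval is closed, because linear images of the polyhedron $\mathcal C$ are closed and the block means are confined to a compact set. It may be unbounded. If it is empty, we replace it by $\mathbb R$.

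We say that arm $i$ **beats** arm $j$ if
$$|X_i-f|^2_{N_i}+|X_j-g|^2_{N_j}>R^2\quad\text{for all }f,g\in\mathcal C\text{ with }f(T)\le g(T).$$
The estimators and this test are computed by convex programs.

## 4 Top-Two Algorithm: R-TT

**Algorithm.** Rising Top Two (R-TT) takes $\delta$, $\varepsilon$ and a share $\lambda\in(0,1)$. It repeats the following steps, breaking ties arbitrarily.

1. Let the *leader* $i$ maximize $L_i$.
2. If $i$ beats every other arm, stop, name $i$, and give it the remaining rounds. Otherwise, if $T$ pulls have been made, abstain.
3. Let the *challenger* $j$ maximize $U_j$ among the arms $j\ne i$ that $i$ does not beat.
4. If $U_j\ge U_i$, pull $j$.
5. Otherwise the round is *contested*. In the $k$-th contested round with leader $i$, pull $i$ if $\lceil\lambda k\rceil>\lceil\lambda(k-1)\rceil$, and pull $j$ if not.

**Bound on the Stopping Time of R-TT.** The first bound needs only Assumption 1.

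**Theorem 4.1.** Under (1), R-TT is $\delta$-sound. With probability at least $1-\delta^{\varepsilon^2}$, it names no suboptimal arm and, for every $\ell$-certificate $(n_i)$,
$$\min(\tau,T)\le(1+12\varepsilon)\Big(\frac{n_1+4}{\lambda}+\sum_{i\ge2}\frac{n_i+4}{1-\lambda}\Big).$$
In particular, $\lambda=1/2$ gives $\min(\tau,T)\le2(1+12\varepsilon)(t^*+4K)$.

The proof also shows that an algorithm tailored to one instance can avoid the factor 2. It samples a slightly inflated smallest certificate and applies the same test. It is sound on all instances, and on the chosen one it stops after at most $(1+12\varepsilon)t^*+3K$ pulls with the same probability, provided this fits in the budget.

**Corollary 4.2.** Under (1) and Assumption 2, with probability at least $1-\delta^{\varepsilon^2}$, R-TT with $\lambda=1/2$ satisfies
$$\min(\tau,T)\le24\,(t_{\rm bias}+t_{\rm noise}+K).$$
On this event it certifies the best arm whenever
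$$T\ge C_\beta\Big(K+c^{1/(\beta-1)}H_{1/\beta}^{\beta/(\beta-1)}+\sigma^2H_{2/3}^3\,\ell\Big),\tag{3}$$
where $C_\beta$ depends only on $\beta$.

The second term of (3) is the gap-dependent budget of R-UCBE for $\beta<3/2$. The third corresponds to its exponent for $\beta\ge3/2$. Here the exponent is linear in $T$ for every $\beta>1$, whereas the one stated for R-UCBE is of order $T^{2\beta-2}$ when $\beta<3/2$.

## 5 Stopping Time Lower Bounds

**Instance-Wise Lower Bound.** A sound algorithm cannot stop before it has collected nearly a certificate.

**Theorem 5.1.** Assume (1), and fix a $\delta$-sound algorithm and an SRB. With probability at least $1-\delta^{\varepsilon^2/8}$, either the algorithm abstains, or there is a $(1-2\varepsilon)\ell$-certificate $(n_i)$ with $n_i\le(1+\varepsilon)N_i$ for all $i$ at time $\tau$. On this event,
$$(1+4\varepsilon)\tau+K\ge\min(t^*,T).$$

Together with the tailored algorithm above, this identifies $t^*$ as the optimal cost of each instance.

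**Minimum Time Budget.** Both indices in (3) are necessary.

**Corollary 5.2.** Assume (1).

(i) Every SRB has $t^*\ge t_{\rm noise}/2$. If $t_{\rm noise}>3T$, every $\delta$-sound algorithm abstains with probability at least $1-\delta^{\varepsilon^2/8}$.

(ii) For all $c$, $\beta$ and $(\Delta_i)$, some SRB with these gaps satisfies Assumption 2 and has $t^*\ge\min(T,t_{\rm bias})/2$. If the gaps are equal, $K\ge4$ and $t_{\rm bias}>3T$, every $\delta$-sound algorithm abstains on it with probability at least $1-\delta^{\varepsilon^2/8}$.

For $K\ge4$ arms with equal gaps, the worst-case budget needed for certification is therefore
$$\Theta_\beta\Big(K+K^{\beta/(\beta-1)}(c/\Delta)^{1/(\beta-1)}+K^3\sigma^2\ell/\Delta^2\Big).$$
The last term is necessary even when all arms happen to be stationary. The other algorithm of Mussi et al., R-SR, has a much better exponent for large $T$, but it does not certify its answer. There is thus a range of budgets, of multiplicative width about $K^2/\log K$, in which one can be right with probability $1-\delta$ and yet cannot certify at that level.

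**The Price of Not Knowing the Instance.** The weights $1/\lambda$ and $1/(1-\lambda)$ in Theorem 4.1 have reciprocals summing to one. No better pair is possible.

**Theorem 5.3.** Fix $w_1,w_2>0$ with $1/w_1+1/w_2>1$, and let $T\to\infty$ with $1\ll\ell\ll T$. For all large $T$ and every $\delta$-sound algorithm, there are a two-armed SRB with means in $[0,1]$ and an $\ell$-certificate $(n_1,n_2)$ of size $\Theta(T)$ such that
$$\mathbb E[\min(\tau,T)]>w_1n_1+w_2n_2 .$$

Taking $w_1=w_2<2$ shows that the optimal uniform ratio to $t^*$ is exactly 2, even for randomized algorithms. Since the certificates have size $\Theta(T)$, the theorem also excludes guarantees that hold with probability $1-o(1)$. The obstruction is that the data do not reveal whether the best arm is about to pull ahead or the other arm is about to flatten.

**Sharp Constants and Simple Regret.** For fixed curves with a strictly best limit, the best arm needs a negligible share of the pulls, and the factor 2 disappears.

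**Corollary 5.4.** Fix $K$ curves on $\mathbb N$ that satisfy Assumptions 1 and 2, with $\lim\mu_1>\lim\mu_i$ for $i\ge2$. Let $T\to\infty$ with $\log\log T\ll\ell\ll T$. Consider either of two cases:

(a) $\ell\gg T^{3/\beta-2}$, which is automatic for $\beta\ge3/2$. Put $t_0=t_{\rm noise}$.

(b) $\ell\ll T^{3/\beta-2}$ and $\gamma_i(n)\sim cn^{-\beta}$ for $i\ge2$. Put $t_0=t_{\rm bias}$.

Then $t^*\sim t_0$. Moreover, for every $\rho\in(0,1)$ there are $\varepsilon$ and $\lambda$, depending only on $\rho$, such that the following hold.

(i) With probability tending to 1, R-TT stops by $(1+\rho)t_0$. With probability tending to 1, any $\delta$-sound algorithm either abstains or gives at least $(1-\rho)t_0$ pulls to suboptimal arms.

(ii) Suppose also that $\gamma_1(n)\sim c_1n^{-\beta}$ and $\ell\gg\log T$. Then R-TT has $r_T\le(1+\rho+o(1))\,c_1T^{-\beta}t_0$. Any $\delta$-sound algorithm that stops with probability tending to 1 has $r_T\ge(1-\rho-o(1))\,c_1T^{-\beta}t_0$.

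With $\ell=\log^2T$, the optimal simple regret of a certifying algorithm is $\tilde\Theta(T^{\max(2/3,\,1/\beta)-\beta})$. On these instances, this improves the bound $\tilde O(T^{1-\beta})$ of Mussi et al. by a power of $T$. It also shows that the change of regime at $\beta=3/2$ in their analysis belongs to the certification problem itself.

**Remark 5.5 (Bounded means).** The upper bounds apply in particular to means in $[0,1]$. The lower bounds also persist if soundness is required only for such means. Theorem 5.3 uses no other instances. Theorem 5.1, applied to an SRB with means in $[1/2,1)$, uses only alternatives with means in $[0,1]$, as checked in its proof.

## 6 Related Works

The closest work is Mussi et al. (2024), from which we take the model, the simple regret and the indices $H_\alpha$. Their lower bounds concern algorithms that need not certify. Tangent extrapolation for noiseless rising arms appears in Heidari et al. (2016) and Li et al. (2020), and Metelli et al. (2022) gave a noisy version. Fiandri et al. (2024) proved a $T^{2/3}$ minimax lower bound for cumulative regret, which is the same power of $T$ as in $t_{\rm noise}$. Cella et al. (2021) and Takemori et al. (2024) study identification under parametric models. Blum et al. (2025) combine identification with worst-case approximation for noiseless curves. We know of no earlier instance-wise characterization of certification for noisy concave curves.

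Condition (2) is the analogue of the allocation problem of Garivier and Kaufmann (2016), and our test is a blocked form of their likelihood ratio rule. Their algorithm attains ratio 1 in stationary bandits. For top-two sampling, Russo (2016) showed that an even split loses at most a factor 2, which tuning removes. Theorem 5.3 shows that for rising bandits no method removes it uniformly.

R-TT borrows its challenger from LUCB (Kalyanakrishnan et al., 2012) and its per-leader counters from Jourdan and Degenne (2023). Its charging argument resembles the witness sets of Bruce et al. (2005). The scale-invariant prior in Theorem 5.3 is a standard device in online search (Kao et al., 1996). The distances $d^\pm$ are related to the local moduli of continuity used by Cai et al. (2013) for shape-constrained confidence intervals.

## 7 Discussion and Conclusions

Certifying the best arm of an SRB costs $t^*$ pulls for an algorithm tailored to the instance, and $2t^*$ in the worst case otherwise. The indices of R-UCBE describe this cost and cannot be improved by certifying algorithms. Our lower bounds do not restrict algorithms that only guess.

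We have not optimized $C_0$, and condition (1) excludes constant $\delta$ as $K$ or $T$ grows. The exact cost in that regime remains open.

## References

- Blum, Garicano, Ravichandran, Sharma (2025). Algorithm design and stronger guarantees for the improving multi-armed bandits problem. arXiv:2511.10619.
- Bruce, Hoffmann, Krizanc, Raman (2005). Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*.
- Cai, Low, Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*.
- Cella, Pontil, Gentile (2021). Best model identification: a rested bandit formulation. *ICML*.
- Fiandri, Metelli, Trovò (2024). Rising rested bandits: lower bounds and efficient algorithms. arXiv:2411.14446.
- Garivier, Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Heidari, Kearns, Roth (2016). Tight policy regret bounds for improving and decaying bandits. *IJCAI*.
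- Jourdan, Degenne (2023). Non-asymptotic analysis of a UCB-based Top Two algorithm. *NeurIPS*.
- Kalyanakrishnan, Tewari, Auer, Stone (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.
- Kao, Reif, Tate (1996). Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation*.
- Li, Jiang, Gao, Shao, Zhang, Cui (2020). Efficient automatic CASH via rising bandits. *AAAI*.
- Metelli, Trovò, Pirola, Restelli (2022). Stochastic rising bandits. *ICML*.
- Mussi, Montenegro, Trovò, Restelli, Metelli (2024). Best arm identification for stochastic rising bandits. *ICML*. arXiv:2302.07510.
- Russo (2016). Simple Bayesian algorithms for best arm identification. *COLT*.
- Takemori, Umeda, Gopalan (2024). Model-based best arm identification for decreasing bandits. *AISTATS*.

## A Proofs and Derivations

### A.1 Proofs of Section 3

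**Proof of Lemma 3.1.** Let $s\ge0$ be the slope of $h$. If $a=1$, the splice is $h$. If $a>1$, its increment from $a-1$ to $a$ is $h(a)-\mu(a-1)$. This lies in $[s,\gamma(a-1)]$, because $\mu(a-1)<h(a-1)$ and $h(a)\le\mu(a)$. So the splice is in $\mathcal C$.

Given $f$ and $n$, put $h(l)=f(T)-s(T-l)$, where
$$s=\min_{l\le\min(n,T-1)}\frac{f(T)-\min(\mu(l),f(l))}{T-l}\ge0 .$$
Then $h\ge\min(\mu,f)$ on $[n]$, with equality at some $l_0\le\min(n,T-1)$. Hence $a$ exists and $a\le l_0$. By concavity, $\mu\ge h$ on $[a,l_0]$ and $f\ge h$ on $[l_0,T]$. Thus $h\le\max(\mu,f)$ on $[a,n]$. ∎

**Proof of Lemma 3.2.** For $d^-$, the summands $(\mu(l)-\theta)_+^2$ are non-decreasing in $l$, which proves the claim.

For $d^+$, we may assume $\theta>\mu(T)$. Take an optimal splice for $n$, with $h(T)=\theta$. Its slope is positive, since $h(a)\le\mu(a)<\theta$. The function $D=\mu-h$ is concave, with $D(a)\ge0>D(T)$. Let $S=D(p)\ge0$ be its maximum on $[a,n]$, and note that $p<T$. We claim that $D(n)\le-S$.

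Suppose not. Then $S>0$. We have $D\ge0$ on $[a,p]$, and on $[p,n]$ the function $D$ lies above its chord from $S$ to $D(n)>-S$. So the partial sums $\sum_{l=a}^kD(l)$ are non-negative for $k<p$ and positive for $p\le k\le n$. Summation by parts gives $\sum_{l=a}^nD(l)(T-l)>0$.

Replace $h(l)$ by $h(l)+u(T-l)$ for a small $u>0$. This line is non-decreasing and ends at $\theta$, and its splice index lies in $[a,p]$. The new squared distance is at most
$$\sum_{l=a}^n\big(D(l)-u(T-l)\big)^2<\sum_{l=a}^nD(l)^2,$$
which contradicts optimality.

The claim and concavity give
$$|D(l)|\le-D(n)\qquad\text{for }a\le l\le n.\tag{4}$$
The last residual is therefore the largest in absolute value, and deleting it does not increase the mean square. Hence $d^+_\mu(n-1,\theta)^2/(n-1)\le d^+_\mu(n,\theta)^2/n$ for $n\ge2$. ∎

**Proof of Lemma 3.3.** For (a), continue $\mu$ linearly after $n$ with slope $\gamma(n-1)$.

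For (b), take $f(l)=\mu(l)+\Delta\,\frac{2l-n-1}{2T-n-1}$ and use $\sum_{l\le n}(2l-n-1)^2=(n^3-n)/3$.

For (c), every increment of an optimal splice $g$ is at least the slope of its line. That slope is at least
$$\frac{\theta-\mu(a)}{T-a}\ge\gamma(T-1)+\frac{\Delta}{T}.$$
So $v=g-\mu$ has increments at least $u=(1-\xi)\Delta/T$ on $[k,n]$. With $m=n-k+1$,
$$\sum_{l=k}^nv(l)^2\ge\frac1m\sum_{k\le l<l'\le n}\big(v(l')-v(l)\big)^2\ge u^2\,\frac{m^3-m}{12}\ge u^2\,\frac{(n-k)^3}{12}.\qquad∎$$

**Proof of Lemma 3.4.** If $b=1$, the claim is immediate. Otherwise let $n=(\lfloor N/b\rfloor-q)b$. Then $n\ge N(1-(q+1)/J)\ge(1-\varepsilon)N$, so it suffices to treat this $n$. Put $\theta=f(T)$.

*The bound for $d^-$.* Since $\mu$ is non-decreasing and $f\le\theta$, every value of $(\mu-\theta)_+$ on a block is at most the absolute mean of $\mu-f$ on the next block. Summing the squares gives $d^-_\mu(n,\theta)\le|\mu-f|_N$.

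*The bound for $d^+$.* Apply Lemma 3.1 on $[N]$ and put $D=\mu-h$. If $a>n$, then $d^+_\mu(n,\theta)=0$. So assume $a\le n$, and let $S=\max_{[a,n]}|D|$. We may assume $S>0$.

Call a block *good* if it lies in $[a,N]$ and $D$ is positive throughout it, negative throughout it, or zero throughout it. On $[a,N]$, the value $D(l)$ lies between $0$ and $\mu(l)-f(l)$. Therefore
$$b\sum_{\text{good blocks}}(\text{mean of }D)^2\le|\mu-f|_N^2.\tag{5}$$

Since $D$ is concave and $D(a)\ge0$, its signs on $[a,N]$ occur in the order $0,+,0,-$, possibly with omissions. So at most four blocks that meet $[a,n]$ are not good. The total variation of $D$ on $[a,n]$ is at most $3S$. On each block, the variance of $D$ is at most a quarter of its squared oscillation. By (5),
$$d^+_\mu(n,\theta)^2\le\sum_{l=a}^nD(l)^2\le|\mu-f|_N^2+\tfrac94bS^2+4bS^2\le|\mu-f|_N^2+7bS^2.\tag{6}$$

It remains to bound $S$. Put $m=qb/4$. There are $m+1$ consecutive points of $[a,n+qb]$ on which $D$ has constant sign and $|D|\ge S/2$, by concavity in each of the following cases.

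- If $D$ takes the value $-S$ on $[a,n]$, then $D\le-S$ on $[n,n+qb]$.
- If $D(p)=S$ for some $p\in[a,n]$ and $D(p+m)\ge S/2$, then $D\ge S/2$ on $[p,p+m]$.
- If $D(p)=S$ and $D(p+m)<S/2$, then $D\le-S/2$ on $[p+3m,p+4m]$.

These points contain at least $q/4-1\ge q/8$ good blocks. So (5) gives $qbS^2/32\le|\mu-f|_N^2$. Substituting into (6) yields the factor $1+224/q\le1+\varepsilon$. ∎

**Proof of Lemma 3.5.** As $N$ ranges over $0,\dots,T$, there are at most $G=J(2+\log_2T)$ distinct block systems. For fixed $i,N,N'$, the quantity $(|\eta_1|_N^2+|\eta_i|_{N'}^2)/\sigma^2$ is chi-squared with at most $4J$ degrees of freedom. By Gaussian concentration, its square root exceeds $\sqrt{4J}+\sqrt{2u}$ with probability at most $e^{-u}$.

Condition (1) gives $\sqrt{4J}+\sqrt{2\log(KG^2)}\le\varepsilon\sqrt{2\ell}$. A union bound with $u=x+\log(KG^2)$ then shows that $\mathcal E(\varepsilon R_0+\sigma\sqrt{2x})$ has probability at least $1-e^{-x}$. Take $x=\ell$ and $x=\varepsilon^2\ell$. ∎

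### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** *Soundness.* Let arm 1 be any optimal arm. On $\mathcal E(R)$ no arm $i$ beats arm 1, as the choice $f=\mu_i$, $g=\mu_1$ shows. This proves soundness. From now on, work on $\mathcal E(r)\subseteq\mathcal E(R)$. There $L_i\le\mu_i(T)\le U_i$ for all $i$ at all times.

*Saturated arms.* Fix an $\ell$-certificate and put
$$n_i'=\lceil(1+10\varepsilon)n_i\rceil,\qquad m_i=\lceil n_i'/(1-\varepsilon)\rceil\le(1+12\varepsilon)n_i+3 .$$
Call arm $i$ *saturated* when $N_i\ge m_i$. For a saturated arm and any $f\in\mathcal C$, Lemmas 3.4 and 3.2 give
$$|\mu_i-f|^2_{N_i}\ge\frac{d_i^\pm(n_i',f(T))^2}{1+\varepsilon}\ge\frac{1+10\varepsilon}{1+\varepsilon}\,d_i^\pm(n_i,f(T))^2\ge(1+4\varepsilon)^2\,d_i^\pm(n_i,f(T))^2 .$$
The outer inequality also holds for an unsaturated arm when $f=\mu_i$, since both sides vanish.

Let $i\ge2$ and let $f,g\in\mathcal C$ satisfy $f(T)\le g(T)$. Suppose that arm 1 is saturated or $f=\mu_1$. Suppose also that arm $i$ is saturated or $g=\mu_i$. Then (2) with $\theta=f(T)$ and the triangle inequality give
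$$\big(|X_1-f|^2_{N_1}+|X_i-g|^2_{N_i}\big)^{1/2}\ge(1+4\varepsilon)R_0-r>R>\sqrt2\,r .$$
This has three consequences.

- **(F1)** If arm $i\ge2$ is saturated, then $U_i<\mu_1(T)$. Take $f=\mu_1$.
- **(F2)** If arm 1 is saturated, then $L_1>\mu_i(T)\ge L_i$ for all $i\ge2$, so arm 1 is the leader. Take $g=\mu_i$.
- **(F3)** If arms 1 and $i$ are both saturated, then arm 1 beats arm $i$.

Fact (F3) proves the claim about the tailored algorithm, which pulls each arm $m_i$ times.

*Wasted pulls.* Call a pull of an already saturated arm *wasted*. We claim that waste occurs only in contested rounds with leader 1.

If the leader is not arm 1, then arm 1 is unsaturated by (F2). It is also unbeaten, so the challenger has $U_j\ge U_1\ge\mu_1(T)$. The pulled arm has optimistic estimate at least $U_j$. By (F1), it is arm 1 or an unsaturated suboptimal arm. If the leader is arm 1 and the round is not contested, the pulled arm again has $U_j\ge\mu_1(T)$, and (F1) applies. This proves the claim.

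Let $k_1$ count the contested rounds with leader 1 in which arm 1 is unsaturated. Arm 1 is pulled in $\lceil\lambda k_1\rceil\le m_1$ of them. These rounds therefore waste at most $m_1(1-\lambda)/\lambda$ pulls.

Let $k_2$ count the later contested rounds with leader 1. In these, the challenger is unsaturated by (F3). The number $z$ of challenger pulls in them satisfies $(1-\lambda)k_2-1\le z\le\sum_{i\ge2}m_i$. They waste $k_2-z\le(\lambda z+1)/(1-\lambda)$ pulls.

At most $\sum_im_i$ pulls are not wasted. In total,
$$\min(\tau,T)\le\frac{m_1}\lambda+\frac{1+\sum_{i\ge2}m_i}{1-\lambda},$$
which implies the stated bound. ∎

**Proof of Corollary 4.2.** By monotonicity in $\theta$, an allocation is an $\ell$-certificate if a single $\theta$ satisfies
$$d_1^-(n_1,\theta)^2\ge2\sigma^2\ell\quad\text{and}\quad d_i^+(n_i,\theta)^2\ge2\sigma^2\ell\ \text{ for all }i\ge2.\tag{7}$$
Fix $\xi,\zeta\in(0,1)$ and let $\theta=\mu_1(T)-\zeta\Delta_{\min}$. Let $k_0$ be the first index with $\mu_1(k_0)\ge\mu_1(T)-\zeta\Delta_{\min}/2$. Put
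$$n_1=k_0+\Big\lceil\frac{8\sigma^2\ell}{\zeta^2\Delta_{\min}^2}\Big\rceil,\qquad n_i=\Big\lceil\Big(\frac{cT}{\xi(1-\zeta)\Delta_i}\Big)^{1/\beta}\Big\rceil+\Big\lceil\Big(\frac{24\sigma^2T^2\ell}{(1-\xi)^2(1-\zeta)^2\Delta_i^2}\Big)^{1/3}\Big\rceil\quad(i\ge2).\tag{8}$$
If all entries are at most $T$, then (7) holds. For arm 1 this follows from the formula for $d^-$. For $i\ge2$ it follows from Lemma 3.3(c), with $k$ the first summand of $n_i$.

Take $\xi=\zeta=1/2$. We may assume $8t_{\rm bias}+4t_{\rm noise}+2K\le T$, since the bound is otherwise trivial. From $\mu_1(T)-\mu_1(k)\le cTk^{-\beta}$ we get $k_0\le4t_{\rm bias}+1$. Also
$$\frac{32\sigma^2\ell}{\Delta_{\min}^2}\le\frac{4t_{\rm noise}^3}{3T^2}\le\frac43t_{\rm noise}.$$
Since $16^{1/3}+4/3<4$, allocation (8) has size at most $8t_{\rm bias}+4t_{\rm noise}+2K\le T$. Theorem 4.1 now gives the bound. For a suitable $C_\beta$, condition (3) makes each of $t_{\rm bias}$, $t_{\rm noise}$ and $K$ smaller than $T/72$. ∎

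### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Let $\mathcal G=\{0\}\cup\{\min(T,\lfloor(1+\varepsilon)^k\rfloor):k\ge0\}$, which has $O(\varepsilon^{-1}\log T)$ elements. Rounding a pull count up to $\mathcal G$ multiplies it by at most $1+\varepsilon$. For $i\ge2$ and $n,n'\in\mathcal G$, call $(i,n,n')$ *deficient* if, for some $\theta$,
$$d_1^-(n,\theta)^2+d_i^+(n',\theta)^2<2\sigma^2(1-2\varepsilon)\ell .$$
For a deficient triple, take the two minimizers $f,g$ and add a small positive constant to $g$. Then $f(T)<g(T)$ and
$$V:=\frac{\|f-\mu_1\|_n^2+\|g-\mu_i\|_{n'}^2}{2\sigma^2}\le(1-2\varepsilon)\ell .$$
Let $\mathbb P'$ be the law when $\mu_1,\mu_i$ are replaced by $f,g$. Arm 1 is suboptimal under $\mathbb P'$.

Let $E$ be the event that the algorithm stops and names arm 1 with $N_1\le n$ and $N_i\le n'$. Soundness gives $\mathbb P'(E)\le\delta$. The event $E$ is determined by the first $n$ rewards of arm 1, the first $n'$ rewards of arm $i$, the rewards of the other arms, and the internal randomness. Under $\mathbb P$, the log-likelihood ratio $\Lambda$ of these variables is $\mathcal N(V,2V)$. Hence
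$$\mathbb P(E)\le e^{(1-\varepsilon)\ell}\,\mathbb P'(E)+\mathbb P\big(\Lambda>(1-\varepsilon)\ell\big)\le e^{-\varepsilon\ell}+e^{-\varepsilon^2\ell/4}.$$

Take a union bound over deficient triples and add the probability of a wrong answer. By (1), the total is at most $\delta+2K|\mathcal G|^2e^{-\varepsilon^2\ell/4}\le\delta^{\varepsilon^2/8}$. Outside this event, if the algorithm stops, its rounded counts $(n_i)$ form a $(1-2\varepsilon)\ell$-certificate.

The allocation $(\lceil n_i/(1-2\varepsilon)\rceil)$ has size at most $(1+4\varepsilon)\tau+K$. If this size is at most $T$, the allocation is an $\ell$-certificate by Lemma 3.2. This proves the last claim.

For Remark 5.5, monotonicity in $\theta$ lets us take $\theta\in[\mu_i(T),\mu_1(T)]$. We use $f=\min(\mu_1,\theta)$. If $\theta=\mu_i(T)$ we use $g=\mu_i$, and if $n'=0$ we use $g\equiv\theta$. Otherwise $g$ is an optimal splice, and (4) gives $2\mu_i(1)-\theta\le g\le\theta$. For means in $[1/2,1)$, all these functions stay in $[0,1]$ after the small shift. ∎

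**Proof of Corollary 5.2.** Taking $\theta=\mu_1(T)$ in (2) shows that every $\ell'$-certificate satisfies
$$d_i^+(n_i,\mu_1(T))^2\ge2\sigma^2\ell'\qquad\text{for all }i\ge2.\tag{9}$$

(i) By (9) and Lemma 3.3(b),
$$n_i^3\ge\frac{6\sigma^2\ell'(2T-n_i-1)^2}{\Delta_i^2}\ge\frac{3\sigma^2\ell'T^2}{\Delta_i^2},\tag{10}$$
where we used $n_i\le T$ and $T\ge4$. So the size is at least $(\ell'/\ell)^{1/3}t_{\rm noise}/2$. If $t_{\rm noise}>3T$ and $\ell'=(1-2\varepsilon)\ell$, this exceeds $(1+\varepsilon)T$. Theorem 5.1 then forces abstention.

(ii) Let $\mu_1$ be constant. For $i\ge2$, put
$$k_i=\Big\lfloor\min\Big\{\frac T2,\Big(\frac{cT}{2\Delta_i}\Big)^{1/\beta}\Big\}\Big\rfloor,\qquad\mu_i(n)=\mu_1-\Delta_i-\frac{2\Delta_i}T(k_i-n)_+ .$$
Both assumptions hold. The line $\mu_1-\Delta_i+2\Delta_i(n-k_i)/T$ agrees with $\mu_i$ on $[k_i]$ and is at least $\mu_1$ at $T$. So (9) forces $n_i\ge k_i+1$ for every $\ell'>0$. Summing gives the first claim. With equal gaps, the size is at least $\min\{(K-1)T,t_{\rm bias}\}/2$. Under the stated conditions this exceeds $(1+\varepsilon)T$, and Theorem 5.1 applies. ∎

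**Proof of Theorem 5.3.** Put $w=(1/w_1+1/w_2)^{-1}<1$ and $\lambda_j=w/w_j$. Then $\lambda_1+\lambda_2=1$ and $\sum_j\lambda_j^2w_j=w$. Fix $\xi\in(0,1/4)$ and $M>0$ with
$$(1+2\xi)\,wM<M-2 .\tag{11}$$
Let $y_0=\xi e^{-M}$ and $\kappa=1/(\xi y_0)$. None of these constants depends on $T$.

*Instances.* We write curves as functions of $x=n/T$. The base instance $\nu^0$ has
$$\phi_1(x)=\tfrac12-\tfrac14e^{-\kappa x},\qquad\phi_2(x)=\tfrac x2,$$
so its best arm is arm 2. For $y\in[y_0,\xi]$, define two further instances.

- In $\nu^{1,y}$, the curve $\phi_1$ is replaced on $x\ge y$ by its tangent at $y$, capped at 1.
- In $\nu^{2,y}$, the curve $\phi_2$ is replaced by $\min(x,y)/2$.

All curves are in $\mathcal C$ and take values in $[0,1]$. The estimates below show that arm 1 is best in both $\nu^{1,y}$ and $\nu^{2,y}$.

*Certificates.* We use criterion (7). All estimates are uniform in $y$.

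In $\nu^{1,y}$, the tangent is $\frac12+\frac14e^{-\kappa y}(\kappa(x-y)-1)$. It is at least $\frac12+\frac18e^{-\kappa\xi}$ for $x\ge(1+\frac32\xi)y$. Take $\theta=\frac12+\frac1{16}e^{-\kappa\xi}$ and $n_1=\lfloor(1+2\xi)yT\rfloor$. Then $d_1^-(n_1,\theta)^2=\Omega(T)$, which exceeds $2\sigma^2\ell$ for large $T$. Arm 2 is linear, so Lemma 3.3(c) with $k=1$ shows that $n_2=O((T^2\ell)^{1/3})=o(T)$ suffices.

In $\nu^{2,y}$, arm 1 is at least $1/4$ and arm 2 is at most $1/8$. Take $\theta=1/5$. Then $n_1=O(\ell)=o(T)$ suffices. By Lemma 3.3(c) with $k=\lceil yT\rceil$, so does $n_2=yT+o(T)$.

Thus each $\nu^{j,y}$ has a certificate of size $\Theta(T)$ with $w_1n_1+w_2n_2\le(1+2\xi)w_jyT+o(T)$. If the algorithm satisfied $\mathbb E[\min(\tau,T)]\le w_1n_1+w_2n_2$ on all of them, we would have
$$Q:=\sum_{j=1}^2\lambda_j^2\int_{y_0}^{\xi}\mathbb E_{j,y}[\min(\tau,T)]\,\frac{dy}{y^2}\le(1+2\xi)\,wMT+o(T).\tag{12}$$

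*Lower bound on $Q$.* Let $N_j(t)$ count the pulls of arm $j$ in the first $\min(t,\tau)$ rounds. Use the same noise and internal randomness on $\nu^0$ and $\nu^{j,y}$. On the event $N_j(t)\le yT$, the two runs agree through round $t$. Any answer is wrong on one of the two instances, so soundness gives
$$\mathbb P_{j,y}(\tau>t)\ge\mathbb P_0(N_j(t)\le yT)-2\delta .$$
For every $N\ge0$,
$$\int_{y_0}^\xi\mathbf 1\{N\le yT\}\,\frac{dy}{y^2}\ge\frac T{N+y_0T}-\frac1\xi .$$
Since $N_1(t)+N_2(t)\le t$, the Cauchy–Schwarz inequality gives $\sum_j\lambda_j^2/(N_j(t)+y_0T)\ge1/(t+2y_0T)$. Using also $\sum_j\lambda_j^2\le1$, we obtain
$$\sum_j\lambda_j^2\int_{y_0}^\xi\mathbb P_{j,y}(\tau>t)\,\frac{dy}{y^2}\ge\frac T{t+2y_0T}-\frac1\xi-\frac{2\delta}{y_0}.$$
Sum over the integers $0\le t<\xi T$ and use $\delta\to0$. This yields
$$Q\ge T\log\frac{\xi}{2y_0}-T-o(T)\ge(M-2)T$$
for large $T$. By (11), this contradicts (12). ∎

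**Proof of Corollary 5.4.** The gaps converge to positive limits. Hence $t_{\rm bias}/t_{\rm noise}\asymp(T^{3/\beta-2}/\ell)^{1/3}$, and $\ell\ll t_0\ll T$. Condition (1) eventually holds for each fixed $\varepsilon\le1/25$.

*Upper bounds.* In (8), $k_0=O(1)$, so $n_1=O(\ell)=o(t_0)$. The remaining entries sum to
$$\big(((1-\xi)(1-\zeta))^{-2/3}+o(1)\big)\,t_0\ \text{ in case (a)},\qquad\big((\xi(1-\zeta))^{-1/\beta}+o(1)\big)\,t_0\ \text{ in case (b)}.$$
Let $\zeta\to0$, with $\xi\to0$ in case (a) and $\xi\to1$ in case (b). This gives $t^*\le(1+o(1))t_0$. By Theorem 4.1, with probability at least $1-\delta^{\varepsilon^2}$, R-TT names arm 1 by round $\big(\frac{1+12\varepsilon}{1-\lambda}+o(1)\big)t_0$.

*Lower bounds.* Consider any $\ell'$-certificate with $\ell'/\ell\in(0,1]$ fixed.

In case (a), the first inequality of (10) and $(T^2\ell)^{1/3}=o(T)$ give $n_i\ge(1-o(1))(24\sigma^2T^2\ell'/\Delta_i^2)^{1/3}$.

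In case (b), fix $\zeta\in(0,1)$ and let $n=\lfloor(1-\zeta)(cT/\Delta_i)^{1/\beta}\rfloor$. Then $(T-n)\gamma_i(n-1)=(1-\zeta)^{-\beta}\Delta_i+o(1)$, while $\mu_1(T)-\mu_i(n)=\Delta_i+o(1)$. Lemma 3.3(a) and (9) give $n_i>n$ for large $T$.

Taking $\ell'=\ell$ proves $t^*\ge(1-o(1))t_0$. Taking $\ell'=(1-2\varepsilon)\ell$ and applying Theorem 5.1 with small $\varepsilon$ completes (i).

*Simple regret.* For integers $1\le m=o(T)$, we have $\mu_1(T)-\mu_1(T-m)\sim c_1T^{-\beta}m$. The realized loss $\mu_1(T)-\mu_{\hat I}(N_{\hat I})$ is always non-negative, and it is bounded because $\beta>1$.

For R-TT, the event that it fails to name arm 1 by round $(1+\rho)t_0$ has probability at most $\delta^{\varepsilon^2}=o(T^{-\beta})$. This gives the upper bound.

A sound algorithm that stops with probability tending to 1 names arm 1 and ends with $N_1\le T-(1-\rho)t_0$, with probability tending to 1. This gives the lower bound. ∎
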